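\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{model}{Model}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gam}{\operatorname{Gamma}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\cM}{\mathcal{M}}

\title{Parameter-Driven Representations of\\ Negative-Binomial INGARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative-binomial INGARCH models explain serial dependence in claim counts by feedback from past claims. Ahn, Lim and W\"uthrich lifted their ratemaking model of this type to a state-space model with weakly stationary latent states. The transitions of that lift depend on past claims, and its covariances are identified under a linearity assumption. We show that the feedback can be removed. The ratemaking model is a hidden Markov model with an explicit tempered stable transition and an exact gamma filter. Among representations without feedback, the whole latent law is unique, and linearity becomes a conclusion. The two-sided version is strictly stationary whenever the a priori rates are. We then turn to models of higher order. A stationary negative-binomial INGARCH model of finite order and constant dispersion has a representation without feedback if and only if its kernel is a renewal sequence and its intercept reaches a finite threshold. We bound the threshold from both sides, and for order $(1,1)$ we determine it up to a universal constant.
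\end{abstract}

\section{Introduction}

\subsection{NB-INGARCH models and latent risk levels}

In an integer-valued generalized autoregressive conditional heteroskedastic (INGARCH) model, the conditional mean of a count is an affine function of earlier counts and earlier conditional means \citep{ferland}. The negative-binomial (NB) versions of \citet{zhu} and \citet{xu} allow for overdispersion and keep the likelihood explicit. In insurance, however, one usually regards claims as evidence about an unobserved risk level, and one would like that level to be stationary once the a priori rate has been factored out.

\citet{alw} connect these two views. They propose an NB-INGARCH model with time-varying a priori rates whose predictive laws come from a Poisson observation of a gamma distributed state. Their main theorem shows that these conditional marginal laws can be \emph{lifted} to a state-space model (SSM) whose state has a linear conditional mean. It also shows that all such lifts have the same covariances, which are stationary when the persistence parameter is constant.

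\subsection{Observation-driven and parameter-driven models}

An SSM is \emph{parameter-driven} if its state evolves autonomously, and \emph{observation-driven} if the transition uses past observations \citep{cox}. The lift constructed by \citet{alw} is of the second kind. Like the model of \citet{harvey}, it multiplies the state by a beta variable whose parameters depend on the claims history. A claim then changes the future risk of a policyholder, whereas in a random-effects model it only reveals that risk. Moreover, the counts do not identify the latent law, since many lifts are possible.

It is therefore natural to ask when a response process has both kinds of representation. This question was raised by \citet{ajw}. We study it for NB-INGARCH counts and a Poisson observation equation.

\subsection{From the lift to a parameter-driven representation}

Our first result, Theorem~\ref{thm.main}, strengthens the main theorem of \citet{alw} without adding any restriction on the parameters. The lift can be chosen parameter-driven. Its entire law is then determined by the counts, with no linearity or Markov assumption. Its two-sided version is strictly stationary under stationary a priori rates.

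Our other results leave the first-order model. Theorem~\ref{thm.general} gives an exact criterion and an explicit construction for models of arbitrary order with time-varying coefficients. Theorem~\ref{thm.stat} classifies the stationary models in terms of renewal sequences and a threshold for the intercept. Theorem~\ref{thm.oneone} determines this threshold within a factor $140$ for all stationary models of order $(1,1)$.

The closest work is \citet{petrillo}, who proves that a stationary linear Hawkes process with a continuous nonzero kernel is a Cox process exactly when the kernel is exponential. His directing process, a branching process with immigration that has a gamma filter, is a continuous-time counterpart of the chain in Theorem~\ref{thm.main}. His proof of necessity passes through the same triangular moment problem that arises here. The necessary conditions in Theorem~\ref{thm.general} are his Lemma~3.3, and the device of conditioning on a long run of zeros is also used there. What we add is the converse direction: we construct solutions of that moment problem and obtain quantitative thresholds. The outcome differs from continuous time. Many non-geometric kernels, including power laws, turn out to be parameter-driven.

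Two classical tools enter the constructions. Tempered stable laws go back to \citet{hougaard}, and our transition rests on a tilted form of the gamma--stable identity of \citet{shanbhag}. Representing a ratio of gamma functions through a positive L\'evy density is a standard technique; see \citet{karp}.

Section~\ref{sec.models} sets up the models, and Section~\ref{sec.results} states the main results. Section~\ref{sec.proofs} contains their proofs. Section~\ref{sec.practice} treats the first-order models used in practice, and Section~\ref{sec.concl} concludes. Auxiliary results are collected in the appendices.

\section{The NB-INGARCH model and its representations}\label{sec.models}

\subsection{The ratemaking model}

We write $Z_{1:t}=(Z_1,\dots,Z_t)$, $Z_{<t}$ for all counts before time $t$, and $(x)_k=x(x+1)\cdots(x+k-1)$. We use the following distributions:
\begin{itemize}
\item $\Pois(\lambda)$ is the Poisson law with mean $\lambda\ge0$.
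\item $\Gam(a,b)$ has shape $a$ and rate $b$. Shape $0$ means the point mass at $0$.
\item $\NB(\kappa,\pi)$ has probabilities $(\kappa)_z\,\pi^z(1-\pi)^\kappa/z!$, $z\in\mathbb N_0$.
\end{itemize}
The following is Model~4 of \citet{alw}, written together with its gamma states. Its variance-stationary parametrization goes back to \citet{ajlw}.

\begin{model}[Ratemaking model]\label{mod.rate}
Let $\alpha>0$, $\Delta_t\in(0,1]$ and $\lambda_t\ge0$ for $t\ge1$. Start from $\kappa_1=b_{1|0}=\alpha$, put $a_t=\kappa_t+Z_t$ and $b_t=b_{t|t-1}+\lambda_t$, and define
\begin{equation}\label{eq.rec}
\frac1{b_{t+1|t}}=\frac{\Delta_t^2}{b_t}+\frac{1-\Delta_t^2}{\alpha},\qquad
\kappa_{t+1}=\nu_{t+1}+\gamma_ta_t,
\end{equation}
where $\gamma_t=\Delta_tb_{t+1|t}/b_t$ and $\nu_{t+1}=(1-\Delta_t)b_{t+1|t}$. The model consists of:
\begin{itemize}
\item[i.] \textbf{Counts:} $Z_t\mid Z_{<t}\sim\NB(\kappa_t,\lambda_t/b_t)$.
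\item[ii.] \textbf{Marginal state laws:}
\begin{equation}\label{eq.filter}
\Theta_t\mid Z_{<t}\sim\Gam(\kappa_t,b_{t|t-1}),\qquad
\Theta_t\mid Z_{\le t}\sim\Gam(a_t,b_t).
\end{equation}
\end{itemize}
\end{model}

Induction in \eqref{eq.rec} gives $b_t\ge b_{t|t-1}\ge\alpha$. Hence $b_{t+1|t}\le b_t$ and $0<\gamma_t\le1$.

A \emph{lift} of Model~\ref{mod.rate} is a process $(\Theta_t,Z_t)$ satisfying \eqref{eq.filter} with two further properties. Given $(\Theta_{1:t},Z_{<t})$, the count $Z_t$ is $\Pois(\lambda_t\Theta_t)$. Given $(\Theta_{1:t},Z_{1:t})$, the law of $\Theta_{t+1}$ depends only on $(\Theta_t,Z_{1:t})$. Theorem~1 of \citet{alw} states that some lift satisfies
\begin{equation}\label{eq.linear}
\E[\Theta_{t+1}\mid\Theta_t,Z_{1:t}]=\Delta_t\Theta_t+1-\Delta_t,
\end{equation}
and that every such lift has
\begin{equation}\label{eq.cov}
\E[\Theta_t]=1,\qquad \Cov(\Theta_t,\Theta_{t+k})=\frac1\alpha\prod_{j=0}^{k-1}\Delta_{t+j},\quad k\ge0 .
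\end{equation}

\subsection{Parameter-driven representations}

A \emph{parameter-driven representation} of a count process $Z$ with a priori rates $(\lambda_t)$ is a nonnegative process $\Theta$, defined jointly with a copy of $Z$, such that the $Z_t$ are independent $\Pois(\lambda_t\Theta_t)$ given the \emph{whole} path of $\Theta$. Nothing else is assumed about $\Theta$. Any lift whose transitions do not involve the counts is such a representation. A finite vector of counts that has one is called \emph{mixed Poisson}. The next lemma records standard facts.

\begin{lemma}\label{lem.basic}
\begin{itemize}
\item[i.] The law of $Z$ determines the law of $(\Theta_t:\lambda_t>0)$ in any parameter-driven representation. If all $\lambda_t$ are positive, a representation exists if and only if every finite block of $Z$ is mixed Poisson.
\item[ii.] If $\lambda_t>0$ and $Z_t\mid Z_{<t}\sim\NB(\kappa_t,\pi_t)$ with deterministic $\pi_t\in(0,1)$, then every representation satisfies \eqref{eq.filter}, with $b_{t|t-1}=\lambda_t(1-\pi_t)/\pi_t$, $a_t=\kappa_t+Z_t$ and $b_t=b_{t|t-1}+\lambda_t$.
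\item[iii.] A limit in distribution of mixed Poisson vectors is mixed Poisson. In a process with a representation, a block stays mixed Poisson when one conditions on an event of positive probability concerning the other counts.
\end{itemize}
\end{lemma}

\begin{proof}
For a finite block and $u_t\in[0,1]$ we have $\E\prod_t u_t^{Z_t}=\E\exp\{-\sum_t\lambda_t(1-u_t)\Theta_t\}$. A Laplace transform is determined by its values on a box, which gives uniqueness. The mixing laws of the blocks are therefore consistent, and Kolmogorov's theorem completes item~i.

The same identity, applied conditionally on $Z_{<t}$, identifies the first law in \eqref{eq.filter}. Bayes' formula gives the second.

For item~iii, Chebyshev's inequality gives $\Prob(\lambda_t\Theta_t>4K+4)\le2\,\Prob(Z_t>K)$. So the mixing laws of a convergent sequence are tight, and any subsequential limit mixes the limiting counts. Conditioning on other counts only reweights the law of $\Theta$.
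\end{proof}

\section{Main results}\label{sec.results}

\subsection{The ratemaking model is a hidden Markov model}

For $\gamma\in(0,1)$ and $b>0$,
\[
(1+s/b)^\gamma-1=\frac{\gamma\,b^{-\gamma}}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-sx})\,x^{-1-\gamma}e^{-bx}\,dx
\]
is the Laplace exponent of a tempered stable subordinator. For $\gamma=1$ the left side is the exponent of a pure drift. We can thus define a Markov kernel $P_t$ on $[0,\infty)$ by
\begin{equation}\label{eq.kernel}
\int e^{-sx}P_t(\theta,dx)=\Bigl(1+\frac{s}{b_{t+1|t}}\Bigr)^{-\nu_{t+1}}
\exp\Bigl\{-\theta\, b_t\Bigl[\Bigl(1+\frac{s}{b_{t+1|t}}\Bigr)^{\gamma_t}-1\Bigr]\Bigr\}.
\end{equation}
This is the law of $G_t(\theta)=S_t(\theta)+\eta_t$, where $S_t$ is a subordinator and $\eta_t\sim\Gam(\nu_{t+1},b_{t+1|t})$ is independent of it. The kernel involves the exogenous sequences only.

\begin{theorem}\label{thm.main}
Consider Model~\ref{mod.rate}.
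\begin{itemize}
\item[i.] \textbf{Existence.} Let $\Theta$ be the Markov chain with $\Theta_1\sim\Gam(\alpha,\alpha)$ and kernels $P_t$. Given $\Theta$, let the $Z_t$ be independent $\Pois(\lambda_t\Theta_t)$. Then $(\Theta,Z)$ is a lift of Model~\ref{mod.rate}, and it satisfies \eqref{eq.linear} and \eqref{eq.cov}.
\item[ii.] \textbf{Uniqueness.} In every parameter-driven representation of the counts, $(\Theta_t:\lambda_t>0)$ has the law given in item~i.
\item[iii.] \textbf{Strict stationarity.} Let $\Delta_t\equiv\Delta<1$, and let $(\lambda_t)_{t\in\mathbb Z}$ be any nonnegative sequence. The first recursion in \eqref{eq.rec} has a unique solution on $\mathbb Z$ with $b_{t|t-1}\ge\alpha$. There is a Markov chain $(\Theta_t)_{t\in\mathbb Z}$ with kernels $P_t$ and mean one, and it is unique in law. With its Poisson counts it satisfies \eqref{eq.rec}, \eqref{eq.filter} and \eqref{eq.cov} on $\mathbb Z$. If $(\lambda_t)$ is a strictly stationary process and the construction is carried out conditionally on it, then $(\lambda_t,\Theta_t,Z_t)_{t\in\mathbb Z}$ is strictly stationary.
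\end{itemize}
\end{theorem}

When all rates are positive, item~ii shows that the Markov property, the linear mean \eqref{eq.linear} and the covariances \eqref{eq.cov} all follow from the absence of feedback. It also shows that the dependence of the kernels on the a priori rates cannot be avoided.

\begin{remark}
Passing to $\mathbb Z$ in item~iii is necessary. Let $\Delta_1=\Delta<1$ and $\lambda_1>0$. In any lift of Model~\ref{mod.rate}, the law of $\Theta_2$ given $Z_1=0$ is gamma with shape
\[
\alpha'=\alpha\,\frac{\alpha+(1-\Delta)\lambda_1}{\alpha+(1-\Delta^2)\lambda_1}<\alpha .
\]
Hence $\E[\Theta_2^{-\alpha'}]=\infty$ while $\E[\Theta_1^{-\alpha'}]<\infty$. No lift of the model anchored at $t=1$ is strictly stationary.
\end{remark}

\subsection{Models of arbitrary order}

If the NB parameter $\pi_t$ is exogenous, an affine recursion for the conditional mean is an affine recursion for the shape. Solving that recursion leads to the following model.

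\begin{model}[Heterogeneous NB-INGARCH model of arbitrary order]\label{mod.gen}
For $1\le s<t\le T$ let $\phi_{st}\ge0$, and for $1\le t\le T$ let $\omega_t>0$, $\pi_t\in(0,1)$ and $\lambda_t>0$. Assume
\[
Z_t\mid Z_{<t}\sim\NB(\kappa_t,\pi_t),\qquad \kappa_t=\omega_t+\sum_{s<t}Z_s\phi_{st}.
\]
\end{model}

Regard $\phi$ as a strictly upper triangular matrix and all vectors as rows. Define
\[
\psi=I-(I+\phi)^{-1},\qquad \nu=\omega(I-\psi).
\]
For $z\in\mathbb R^T$ put $\kappa=\omega+z\phi$ and $a=\kappa+z$. The map $z\mapsto a=\omega+z(I+\phi)$ is a triangular affine bijection with inverse $z=a(I-\psi)-\nu$. Therefore
\begin{equation}\label{eq.dual}
\kappa_t=\nu_t+\sum_{s<t}a_s\psi_{st}.
\end{equation}
Thus $\nu$ and $\psi$ express the predictive shape through the earlier \emph{posterior} shapes. In Model~\ref{mod.rate}, the only nonzero entries of $\psi$ are $\psi_{t,t+1}=\gamma_t$.

If $\nu\ge0$ and $\psi\ge0$ entrywise, then \eqref{eq.dual} is positive for all $a\in(0,\infty)^T$, because it equals $\omega_t>0$ at $a=\omega$. In that case we set
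\begin{equation}\label{eq.F}
F(a)=\prod_{t=1}^T\frac{\Gamma(a_t)}{\Gamma\bigl(\nu_t+\sum_{s<t}a_s\psi_{st}\bigr)},\qquad a\in(0,\infty)^T.
\end{equation}
Let $\cM_T$ be the class of finite functions on $(0,\infty)^T$ of the form $a\mapsto\int e^{\langle a,y\rangle}\mu(dy)$, where $\mu$ is a positive measure on $\mathbb R^T$.

\begin{theorem}\label{thm.general}
Consider Model~\ref{mod.gen} and put $\delta_s=1-\sum_t\psi_{st}$.
\begin{itemize}
\item[i.] A parameter-driven representation exists if and only if $\nu\ge0$, $\psi\ge0$ and $F\in\cM_T$. These conditions do not involve $(\pi_t)$, and they imply $\delta_s\ge0$ for all $s$.
\item[ii.] If a representation exists for $(\nu,\psi)$, then one exists for $(\nu',\psi)$ whenever $\nu'\ge\nu$.
\item[iii.] Suppose that $\psi\ge0$ and all $\delta_s\ge0$. In each row $s$, label the positive entries by distinct integers $k_{st}\ge0$. A representation exists if
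\begin{equation}\label{eq.suff}
\nu_t\ \ge\sum_{s:\,\psi_{st}>0}\varepsilon_{st}\quad\text{for all }t,
\qquad\text{where }\ \varepsilon_{st}=\min\Bigl\{1,\frac{k_{st}\psi_{st}}{\delta_s}\Bigr\},
\end{equation}
with the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.
\item[iv.] When a representation exists, $\Theta$ is a Markov chain if and only if $\psi_{st}=0$ for all $t>s+1$.
\end{itemize}
\end{theorem}

The ``only if'' part of item~i and the inequality $\delta_s\ge0$ rest on Lemma~3.3 of \citet{petrillo}. Item~iii shows that his linear constraints on $\psi$ are the only obstruction, provided $\nu$ is large enough. By Lemma~\ref{lem.basic}, every representation is unique in law and has the exact gamma filter \eqref{eq.filter}, even when it is not Markov.

\begin{corollary}\label{cor.first}
Consider a Poisson--gamma model with positive a priori rates, state laws \eqref{eq.filter} with deterministic $b_{t|t-1}$, and
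\[
\E[\Theta_{t+1}\mid Z_{1:t}]=\Delta_t\,\E[\Theta_t\mid Z_{1:t}]+c_t,\qquad \Delta_t>0,\quad c_t\ge0.
\]
It has a parameter-driven representation if and only if $\Delta_tb_{t+1|t}/b_t\le1$ for all $t$.
\end{corollary}

\begin{proof}
Here $\psi_{t,t+1}=\Delta_tb_{t+1|t}/b_t$, all other entries vanish, and $\nu_{t+1}=c_tb_{t+1|t}\ge0$. Apply items~i and~iii of Theorem~\ref{thm.general} with all labels equal to $0$.
\end{proof}

This is exactly the condition under which \citet[Theorems~2 and~3]{alw} obtain a linear lift. So whenever a linear lift of such a model exists, a parameter-driven one exists too. The model of \citet{harvey} is the case $\Delta_t=1$, $c_t=0$.

\subsection{Stationary models and renewal sequences}

\begin{model}[Stationary NB-INGARCH model]\label{mod.stat}
Let $\omega>0$, $\pi\in(0,1)$ and $\phi_j\ge0$ for $j\ge1$. Put $m=\pi/(1-\pi)$ and $\Phi=\sum_j\phi_j$, and assume $m\Phi<1$. Let $\lambda_t\equiv1$, and let $(Z_t)_{t\in\mathbb Z}$ be the stationary process with finite mean such that
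\[
Z_t\mid Z_{<t}\sim\NB\Bigl(\omega+\sum_{j\ge1}\phi_jZ_{t-j},\ \pi\Bigr).
\]
\end{model}

Its construction is recalled in Section~\ref{sec.statproof}. Every stationary NB-INGARCH model of finite order, with constant $\pi$, nonnegative coefficients and finite mean, has this form with a geometrically decaying kernel $(\phi_j)$.

Define $(\psi_j)_{j\ge1}$ by the renewal equation
\[
\phi_j=\psi_j+\sum_{i<j}\psi_i\phi_{j-i}.
\]
The kernel is a \emph{renewal sequence} if all $\psi_j\ge0$. In that case $\psi_j\le\phi_j$, and summing the equation gives
\[
\delta:=1-\sum_j\psi_j=\frac1{1+\Phi}>0 .
\]
We then write $\psi_n^*$ for the $n$th largest of the $\psi_j$.

\begin{theorem}\label{thm.stat}
There is $\omega_c\in[0,\infty]$, depending only on $(\phi_j)$, such that Model~\ref{mod.stat} has a parameter-driven representation if and only if $\omega\ge\omega_c$. The representation is unique in law, is strictly stationary, and satisfies \eqref{eq.filter}. If the kernel is not a renewal sequence, then $\omega_c=\infty$. If it is, then
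\begin{equation}\label{eq.bounds}
\frac1{8\delta}\,\sup_{n\ge2}\,(n-1)\psi_n^*\ \le\ \omega_c\ \le\ \frac1\delta\sum_{n\ge2}\min\Bigl\{1,\frac{(n-1)\psi_n^*}{\delta}\Bigr\}.
\end{equation}
Consequently:
\begin{itemize}
\item[i.] $\omega_c=0$ if and only if at most one $\psi_j$ is nonzero.
\item[ii.] If $\sum_jj\phi_j<\infty$, and in particular for every model of finite order, $\omega_c<\infty$ if and only if the kernel is a renewal sequence.
\end{itemize}
\end{theorem}

Every positive log-convex sequence $1,\phi_1,\phi_2,\dots$ satisfies $\psi_j\ge0$ for all $j$ \citep{kaluza}. Hence the power-law kernels $\phi_j=(1+j)^{-r}$, $r>2$, are parameter-driven for all large intercepts. By contrast, a stationary Hawkes process with a power-law kernel is never a Cox process \citep{petrillo}.

\section{Construction and identification of the latent states}\label{sec.proofs}

\subsection{The hidden Markov lift}

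\begin{proof}[Proof of Theorem~\ref{thm.main}]
\emph{Item i.} We prove \eqref{eq.filter} by induction. Suppose that $\Theta_t\mid Z_{<t}\sim\Gam(\kappa_t,b_{t|t-1})$, as is the case for $t=1$. Poisson--gamma conjugacy gives $Z_t\mid Z_{<t}\sim\NB(\kappa_t,\lambda_t/b_t)$ and $\Theta_t\mid Z_{1:t}\sim\Gam(a_t,b_t)$. Given $(\Theta_{1:t},Z_{1:t})$, the next state has law $P_t(\Theta_t,\cdot)$. With $y=1+s/b_{t+1|t}$ we obtain
\begin{equation}\label{eq.key}
\E\bigl[e^{-s\Theta_{t+1}}\mid Z_{1:t}\bigr]
=y^{-\nu_{t+1}}\Bigl(1+\frac{b_t(y^{\gamma_t}-1)}{b_t}\Bigr)^{-a_t}
=y^{-(\nu_{t+1}+\gamma_ta_t)} .
\end{equation}
This is the Laplace transform of $\Gam(\kappa_{t+1},b_{t+1|t})$, which closes the induction.

Differentiating \eqref{eq.kernel} at $s=0$ gives
\[
\E[G_t(\theta)]=1-\Delta_t+\Delta_t\theta,\qquad
\Var(G_t(\theta))=\frac{1-\Delta_t+\Delta_t(1-\gamma_t)\theta}{b_{t+1|t}}.
\]
The first formula yields \eqref{eq.linear} and $\E[\Theta_t]=1$. By \eqref{eq.rec}, $(1-\Delta_t\gamma_t)/b_{t+1|t}=(1-\Delta_t^2)/\alpha$. Hence
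\begin{equation}\label{eq.var}
\Var(\Theta_{t+1})=\Delta_t^2\Var(\Theta_t)+(1-\Delta_t^2)/\alpha,
\end{equation}
and the variance is constantly $1/\alpha$. Iterating the linear conditional mean gives \eqref{eq.cov}.

\emph{Item ii} follows from item~i and Lemma~\ref{lem.basic}.

\emph{Item iii.} In terms of $v_t=1/b_{t|t-1}$, the recursion reads
\[
v_{t+1}=\frac{\Delta^2v_t}{1+\lambda_tv_t}+\frac{1-\Delta^2}{\alpha}.
\]
These maps send $[0,1/\alpha]$ into $(0,1/\alpha]$ and are $\Delta^2$-Lipschitz. So there is exactly one two-sided solution, and it is a measurable function of the past rates.

Take the random maps $G_t$ independent. Since $S_t$ is increasing,
\[
\E|G_t(\theta)-G_t(\theta')|=\Delta|\theta-\theta'|.
\]
Let $\Theta^{(n)}$ start at time $-n$ from an independent gamma variable whose shape and rate both equal $b_{-n|-n-1}$, and let it follow the maps $G_t$. Two chains driven by these maps that have mean one at time $-n$ are within $L^1$-distance $2\Delta^{t+n}$ at time $t\ge-n$. Thus $\Theta_t^{(n)}$ converges in $L^1$ to a mean-one chain with $\Theta_{t+1}=G_t(\Theta_t)$. The same bound shows that any mean-one chain with kernels $P_t$ has this law. By \eqref{eq.var} and Fatou's lemma, $\Var(\Theta_t)\le1/\alpha$. The only bounded two-sided solution of \eqref{eq.var} is $1/\alpha$, and \eqref{eq.cov} follows.

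Generate $Z_t$ and $Z_t^{(n)}$ by evaluating one unit-rate Poisson process, independently for each $t$, at $\lambda_t\Theta_t$ and $\lambda_t\Theta_t^{(n)}$. Then $\E|Z_t-Z_t^{(n)}|\le2\lambda_t\Delta^{t+n}$. Put $r_t=\Delta b_{t|t-1}/b_t\le\Delta$ and
\[
M_t=\sum_{k\ge1}\Bigl(\prod_{i=1}^{k-1}r_{t-i}\Bigr)\Bigl(1-\Delta+\frac{\Delta Z_{t-k}}{b_{t-k}}\Bigr).
\]
The last factor has mean $1-r_{t-k}$, so $\E[M_t]=1$ by telescoping. Moreover
\[
M_{t+1}=1-\Delta+\Delta\,\frac{b_{t|t-1}M_t+Z_t}{b_t},
\]
which is the second recursion in \eqref{eq.rec} for $\kappa_t=b_{t|t-1}M_t$. Let $M^{(n)}$ follow the same recursion, driven by $Z^{(n)}$ and started from $M_{-n}^{(n)}=1$. Induction gives $\E|M_t-M_t^{(n)}|\le2\Delta^{t+n}$. By \eqref{eq.key}, for any bounded function $f$ of finitely many counts before $t$ and all large $n$,
\[
\E\bigl[e^{-s\Theta_t^{(n)}}f(Z^{(n)})\bigr]
=\E\bigl[(1+s/b_{t|t-1})^{-b_{t|t-1}M_t^{(n)}}f(Z^{(n)})\bigr].
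\]
Letting $n\to\infty$ gives the first law in \eqref{eq.filter}, and conjugacy gives the second.

Finally, the law of $(\Theta,Z)$ depends measurably on the sequence of rates. By uniqueness, shifting the rates shifts this law. Averaging over stationary rates proves the last assertion.
\end{proof}

\subsection{Reduction to a moment problem}

In Model~\ref{mod.gen}, put $C=\prod_t(1-\pi_t)^{\omega_t}$ and $\varrho_t=\pi_t\prod_{u>t}(1-\pi_u)^{\phi_{tu}}$. Multiplying the conditional probabilities gives
\[
\Prob(Z_{1:T}=z)=C\prod_{t}\frac{\varrho_t^{z_t}}{z_t!}\,(\kappa_t(z))_{z_t},\qquad \kappa(z)=\omega+z\phi .
\]
We write $x^z=\prod_tx_t^{z_t}$.

\begin{lemma}\label{lem.moment}
Model~\ref{mod.gen} has a parameter-driven representation if and only if some probability measure $Q$ on $[0,\infty)^T$ satisfies
\begin{equation}\label{eq.moment}
\int x^z\,Q(dx)=\prod_t(\kappa_t(z))_{z_t}\qquad\text{for all }z\in\mathbb N_0^T .
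\end{equation}
\end{lemma}

\begin{proof}
Given a representation, let $Q$ be the law of $(\lambda_t\Theta_t/\varrho_t)_t$ under the measure $C^{-1}e^{-\sum_t\lambda_t\Theta_t}d\Prob$. The mixed Poisson formula for $\Prob(Z_{1:T}=z)$ is then \eqref{eq.moment}.

Conversely, given $Q$, expanding the exponential shows that $Ce^{\sum_t\varrho_tx_t}Q(dx)$ has total mass $\sum_z\Prob(Z_{1:T}=z)=1$. Draw $x$ from this law and set $\Theta_t=\varrho_tx_t/\lambda_t$.
\end{proof}

The next lemma is due to Petrillo. Appendix~\ref{app.petrillo} contains a short proof for completeness.

\begin{lemma}[{\citealp[Lemma~3.3]{petrillo}}]\label{lem.petrillo}
If $Q$ satisfies \eqref{eq.moment}, then $Q$ is concentrated on $(0,\infty)^T$, $\nu\ge0$ and $\psi\ge0$. Moreover $\int x^z\,Q(dx)=F(a(z))$ for every real $z$ with $a(z)\in(0,\infty)^T$.
\end{lemma}

\subsection{Solving the moment problem}

We use two closure properties of $\cM_T$. First, it is closed under products, by convolution of the measures. Second, let $\ell_1,\dots,\ell_k$ be affine functions that are positive on $(0,\infty)^T$. Then $\cM_T$ contains $R(\ell_1)$ for every $R\in\cM_1$, for instance $R=\Gamma$. It also contains the Dirichlet integral
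\begin{equation}\label{eq.dirichlet}
\frac{\Gamma(\ell_1)\cdots\Gamma(\ell_k)}{\Gamma(\ell_1+\dots+\ell_k)} .
\end{equation}
So shapes can always be merged. The following lemma shows that a shape can also be split into fractions, if suitable constants are added to the pieces. Let $\tau=(\log\Gamma)''$ denote the trigamma function.

\begin{lemma}\label{lem.split}
Let $p_1,\dots,p_n>0$ with $\delta=1-\sum_jp_j\ge0$, and let $k_1,\dots,k_n$ be distinct nonnegative integers. If $\varepsilon_j\ge\min\{1,k_jp_j/\delta\}$ for all $j$, with the conventions of \eqref{eq.suff}, then
\[
R(u)=\frac{\Gamma(u)}{\prod_{j}\Gamma(\varepsilon_j+p_ju)}
\]
belongs to $\cM_1$.
\end{lemma}

\begin{proof}
From $\tau(u)=\int_0^\infty xe^{-ux}(1-e^{-x})^{-1}dx$ we get
\[
(\log R)''(u)=\int_0^\infty xe^{-ux}h(x)\,dx,\qquad
h(x)=\frac1{1-e^{-x}}-\sum_j\frac{e^{-\varepsilon_jx/p_j}}{1-e^{-x/p_j}} .
\]
We claim that $h\ge0$. By convexity,
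\begin{equation}\label{eq.convex}
\frac1{e^{x/p}-1}\le\frac p{e^x-1}\qquad\text{for }0<p\le1 .
\end{equation}
If $\varepsilon_j\ge1$, the $j$th term of the sum is therefore at most $p_j/(e^x-1)$. If $\varepsilon_j<1$, it is at most $e^{-\varepsilon_jx/p_j}+p_j/(e^x-1)$.

Among the indices with $\varepsilon_j<1$, at most one has $k_j=0$. The others can occur only if $\delta>0$, and they satisfy $\varepsilon_j/p_j\ge k_j/\delta$. Since the $k_j$ are distinct, \eqref{eq.convex} with $p=\delta$ gives
\[
\sum_{j:\,\varepsilon_j<1}e^{-\varepsilon_jx/p_j}\le1+\frac{\delta}{e^x-1}.
\]
The whole sum in $h$ is thus at most $1+(\delta+\sum_jp_j)/(e^x-1)=1/(1-e^{-x})$. This proves the claim.

We also have $h(x)\le1+1/x$. Hence $\Pi(dx)=e^{-x}h(x)x^{-1}dx$ is a L\'evy measure on $(0,\infty)$ with a finite second moment. Let $Y$ be the centered infinitely divisible variable with L\'evy measure $\Pi$ and no Gaussian part. For $u>0$,
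\[
\log\E\bigl[e^{-(u-1)Y}\bigr]=\int\bigl(e^{-(u-1)x}-1+(u-1)x\bigr)\,\Pi(dx)<\infty;
\]
see \citet[Theorem~25.17]{sato}. This function has the same second derivative as $\log R$. Therefore $R(u)=c\,e^{c'u}\,\E[e^{-(u-1)Y}]$ for constants $c>0$ and $c'$, and $R\in\cM_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.general}]
\emph{Item i.} Suppose that a representation exists. Lemmas~\ref{lem.moment} and~\ref{lem.petrillo} give $\nu\ge0$ and $\psi\ge0$. They also give $F\in\cM_T$, since $x^z=e^{\langle z,\log x\rangle}$ and $z$ is affine in $a$.

Conversely, let $F(a)=\int e^{\langle a,y\rangle}\mu(dy)$. For $z\in\mathbb N_0^T$, the right side of \eqref{eq.moment} equals $F(\omega+z(I+\phi))$. So \eqref{eq.moment} holds for the image $Q$ of $e^{\langle\omega,y\rangle}\mu(dy)$ under the map $x_t=\exp(y_t+\sum_{u>t}\phi_{tu}y_u)$.

Members of $\cM_T$ are log-convex by H\"older's inequality. Take the second derivative of $\log F$ in $a_s$, set $a_s=u$, and let the other coordinates tend to $0$. This gives
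\begin{equation}\label{eq.hess}
\tau(u)\ \ge\sum_{t:\,\psi_{st}>0}\psi_{st}^2\,\tau(\nu_t+\psi_{st}u),\qquad u>0 .
\end{equation}
Multiplying by $u$ and letting $u\to\infty$ yields $\sum_t\psi_{st}\le1$.

\emph{Item ii.} Replacing $\nu$ by $\nu'$ multiplies $F$ by the factors $\Gamma(\kappa_t)/\Gamma(\kappa_t+\nu'_t-\nu_t)$. Each is either $1$ or a constant multiple of a function of the form \eqref{eq.dirichlet}.

\emph{Item iii.} For $\psi_{st}>0$ put $\ell_{st}=\varepsilon_{st}+\psi_{st}a_s$. Products below run over such pairs only. We factor
\[
F(a)=\prod_{t}\frac{\prod_s\Gamma(\ell_{st})}{\Gamma(\kappa_t)}\ \times\ \prod_s\frac{\Gamma(a_s)}{\prod_t\Gamma(\ell_{st})} .
\]
By \eqref{eq.suff}, $\kappa_t$ is $\sum_s\ell_{st}$ plus a nonnegative constant. So each factor of the first product is a constant multiple of a Dirichlet integral \eqref{eq.dirichlet}, with that constant as an extra argument if it is positive. Each factor of the second product lies in $\cM_T$ by Lemma~\ref{lem.split}; for an empty row it is just $\Gamma(a_s)$. Hence $F\in\cM_T$.

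\emph{Item iv.} Suppose that $\psi_{st}=0$ for $t>s+1$. By item~i, $\gamma_t:=\psi_{t,t+1}\in[0,1]$ and $\nu\ge0$. So \eqref{eq.kernel} defines a kernel, with the rates $b_{t|t-1}$ of Lemma~\ref{lem.basic}. By \eqref{eq.key} the resulting chain, started from $\Gam(\omega_1,b_{1|0})$, is a representation. By uniqueness it is the only one.

Conversely, let $\Theta$ be Markov. Fix $t<T$ and work with the horizon $t+1$. The measure $Q$ in the proof of Lemma~\ref{lem.moment} arises by tilting with a product function and rescaling, so it is also Markov. Hence $\E_Q[x_{t+1}\mid x_{1:t}]=f(x_t)$ for some $f\ge0$.

Choose any $a_1,\dots,a_t>0$, with corresponding $z_1,\dots,z_t$, and tilt $Q$ by $\prod_{s\le t}x_s^{z_s}$. This does not change $f$. By Lemma~\ref{lem.petrillo}, under the tilted law $x_t$ has the moments of $\Gam(a_t,1)$, hence this law, and $x_{t+1}$ has mean $\kappa_{t+1}$. Thus $\nu_{t+1}+\sum_{s\le t}a_s\psi_{s,t+1}$ is the integral of $f$ against $\Gam(a_t,1)$. It depends on $a_t$ only, so $\psi_{s,t+1}=0$ for $s<t$.
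\end{proof}

\subsection{The stationary threshold}\label{sec.statproof}

We first recall the construction of Model~\ref{mod.stat}. Let $N_t$, $t\in\mathbb Z$, be independent compound Poisson processes with $N_t(\kappa)\sim\NB(\kappa,\pi)$. Put $Z^{(n)}_t=0$ for $t\le-n$, and
\[
Z_t^{(n)}=N_t\Bigl(\omega+\sum_j\phi_jZ_{t-j}^{(n)}\Bigr)\qquad\text{for }t>-n.
\]
These variables increase with $n$, and their means are bounded by $\bar m=m\omega/(1-m\Phi)$. The limit $Z$ is stationary, has the required conditional laws, and has mean $\bar m$. Any stationary solution with finite mean also has mean $\bar m$ and can be coupled above $Z^{(n)}$, so it has the same law.

The process $Z^{(0)}$ is Model~\ref{mod.gen}, for every horizon, with
\begin{equation}\label{eq.toeplitz}
\omega_t=\omega,\qquad \phi_{st}=\phi_{t-s},\qquad \psi_{st}=\psi_{t-s},\qquad
\nu_t=\omega\Bigl(1-\sum_{j<t}\psi_j\Bigr).
\end{equation}

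\begin{lemma}\label{lem.zero}
$Z$ has a parameter-driven representation if and only if $Z^{(0)}$ has one.
\end{lemma}

\begin{proof}
Each $Z^{(n)}$ is distributed as a shift of $Z^{(0)}$, and $Z^{(n)}\to Z$. So the ``if'' part follows from Lemma~\ref{lem.basic}.

For the converse let $A_n=\{Z_t=0\text{ for }-n<t\le0\}$, an event of positive probability. Given $A_n$ and $Z_{\le-n}$, the block $Z_{1:T}$ follows Model~\ref{mod.gen} with intercepts $\omega+W_{n,t}$, where $W_{n,t}=\sum_{s\le-n}\phi_{t-s}Z_s$.

The variable $W_{n,t}$ is increasing in the Poisson configuration of jumps of $(N_s)$, and the indicator of $A_n$ is decreasing in it. The Harris--FKG inequality states that two increasing square-integrable functions of a Poisson process are nonnegatively correlated \citep[Theorem~20.4]{last}. After truncation it gives
\[
\E[W_{n,t}\mid A_n]\le\E[W_{n,t}]\le\bar m\sum_{j>n}\phi_j\longrightarrow0 .
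\]
Hence the law of $Z_{1:T}$ given $A_n$ converges to that of $Z_{1:T}^{(0)}$. Lemma~\ref{lem.basic} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.stat}]
By Lemma~\ref{lem.zero}, we may apply Theorem~\ref{thm.general} to \eqref{eq.toeplitz} for all horizons. Call $\omega$ admissible if a representation exists. Admissibility does not depend on $\pi$, and it requires $\psi_j\ge0$ for all $j$.

If $\omega$ is admissible, then $\nu\ge0$, so increasing $\omega$ increases $\nu$. Every larger intercept is then admissible by Theorem~\ref{thm.general}.ii. The admissible set is also closed in $(0,\infty)$ by Lemma~\ref{lem.basic}.iii. This defines $\omega_c$. Uniqueness and \eqref{eq.filter} come from Lemma~\ref{lem.basic}. A shift of a representation is again a representation, so uniqueness implies strict stationarity.

Now let the kernel be a renewal sequence. Then $\nu_t$ decreases to $\omega\delta$, and $\delta_s\ge\delta$ for every horizon. Order the positive $\psi_j$ decreasingly, and give the entry $\psi_{s,s+j}$ the label $n-1$ when $\psi_j$ is in position $n$. Each lag occurs at most once in a column. So the sum in \eqref{eq.suff} is at most $\sum_{n\ge2}\min\{1,(n-1)\psi_n^*/\delta\}$. This proves the upper bound in \eqref{eq.bounds}.

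For the lower bound, let $\omega$ be admissible and $\psi_n^*>0$. In \eqref{eq.hess}, keep the $n$ lags with the largest weights and let $s\to\infty$, with a horizon large enough to contain these lags. We obtain
\begin{equation}\label{eq.hess2}
\tau(u)\ge\sum_{j=1}^n(\psi_j^*)^2\,\tau(\omega\delta+\psi_j^*u),\qquad u>0 .
\end{equation}
Lemma~\ref{lem.trigamma} in Appendix~\ref{app.misc} now gives $\omega\delta\ge(n-1)\psi_n^*/8$.

Item~i follows from \eqref{eq.bounds}, because the first nonzero $\psi_j$ equals $\phi_j$ and is therefore positive. Item~ii follows because a renewal kernel satisfies $\sum_nn\psi_n^*\le\sum_jj\psi_j\le\sum_jj\phi_j$.
\end{proof}

\section{Consequences for first-order models used in practice}\label{sec.practice}

\subsection{The ratemaking model}

Theorem~\ref{thm.main} leaves the likelihood of Model~\ref{mod.rate} unchanged. The estimates and premiums that \citet{alw} report for their insurance panel are therefore also those of a hidden Markov model, obtained without numerical integration. No amount of claims data can distinguish their feedback mechanism from the autonomous risk level \eqref{eq.kernel}.

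\subsection{Free dispersion}

Now consider Model~\ref{mod.stat} of order $(1,1)$, with a free dispersion parameter $\pi$ as in \citet{xu}. Its conditional mean $M_t=m\kappa_t$ satisfies
\[
M_{t+1}=\beta_0+\beta_1Z_t+\beta_2M_t,\qquad \beta_0,\beta_1>0,\quad\beta_2\ge0,\quad\beta_1+\beta_2<1 .
\]
Put $p=\beta_1/m$ and $d=\beta_2-p$. The state-space representation of \citet{alw} requires $\pi=\beta_1/(\beta_1+\beta_2)$, that is, $d=0$. This turns out to be the boundary of a larger region.

\begin{theorem}\label{thm.oneone}
If $\pi<\beta_1/(\beta_1+\beta_2)$, there is no parameter-driven representation. If $\pi\ge\beta_1/(\beta_1+\beta_2)$, there is one if and only if $\beta_0\ge\beta_c$, where the threshold $\beta_c=\beta_c(\beta_1,\beta_2,\pi)$ satisfies
\[
\frac1{140}\,\min\Bigl\{1,\frac d{1-\beta_2}\Bigr\}\ \le\ \frac{\beta_c}{\beta_1}\ \le\ \min\Bigl\{1,\frac d{1-\beta_2}\Bigr\}.
\]
\end{theorem}

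\begin{proof}
Put $g=\beta_0/\beta_1$. We have $\phi_j=p\beta_2^{j-1}$ and $\omega=pg/(1-\beta_2)$, and the renewal equation gives $\psi_j=pd^{j-1}$. The inequality $\pi<\beta_1/(\beta_1+\beta_2)$ is equivalent to $d<0$, and then $\psi_2<0$. For $d=0$, Theorem~\ref{thm.stat} gives $\beta_c=0$. So let $d>0$ and write $L=\min\{1,d/(1-\beta_2)\}$. The threshold exists by Theorem~\ref{thm.stat}.

\emph{Upper bound.} For $Z^{(0)}$ we have $\kappa_{t+1}=pg+pa_t+d\kappa_t$. The functions $c_t=\kappa_t/p$ are therefore affine and positive on $(0,\infty)^T$, with $c_1$ constant and $c_{t+1}=a_t+(g+dc_t)$. Consequently
\[
F(a)=\frac{\Gamma(c_{T+1})}{\Gamma(c_1)}\;
\prod_{t=1}^T\frac{\Gamma(a_t)\,\Gamma(g+dc_t)}{\Gamma(c_{t+1})}\;
\prod_{t=1}^T\frac{\Gamma(c_t)}{\Gamma(pc_t)\,\Gamma(g+dc_t)} .
\]
The factors of the first product have the form \eqref{eq.dirichlet}. For the second product, apply Lemma~\ref{lem.split} with weights $(p,d)$, labels $(0,1)$ and constants $(0,g)$. Since $1-p-d=1-\beta_2$, its hypothesis is $g\ge L$. Under this condition $F\in\cM_T$ for every $T$, and Lemma~\ref{lem.zero} gives a representation.

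\emph{Lower bound.} Suppose that a representation exists. Here $\delta=(1-\beta_2)/(1-d)$, so $\omega\delta=pg/(1-d)$.

First let $d\ge1/6$, and put $k=\lfloor1/(1-d)\rfloor$. The function $x\mapsto kx(1-x)^{k-1}$ increases on $[0,1/k]$, and $1-d\in(1/(k+1),1/k]$. Hence
\[
k(1-d)d^{k-1}\ge\Bigl(\frac k{k+1}\Bigr)^k\ge\frac1e .
\]
The lower bound in \eqref{eq.bounds} with $n=k+1$ gives
\[
g\ge\frac{k(1-d)d^k}8\ge\frac d{8e}\ge\frac1{48e}\ge\frac L{140}.
\]

Now let $d<1/6$. We have
\[
1-\psi_1-\psi_2=(1+d)(1-\beta_2)+d^2\le(1+2d)\max\{d,1-\beta_2\},
\]
and $p<1-d$. By \eqref{eq.hess2} and the second bound of Lemma~\ref{lem.trigamma},
\[
g\ge\frac{1-d}{80\,p}\,\min\Bigl\{1,\frac{pd}{1-\psi_1-\psi_2}\Bigr\}
\ge\frac1{80}\cdot\frac{1-d}{1+2d}\,L\ge\frac L{128}. \qedhere
\]
\end{proof}

In particular, $\beta_0\ge\beta_1$ and $\pi\ge\beta_1/(\beta_1+\beta_2)$ always suffice.

\subsection{Other conditional distributions}

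The exogenous parameter $\pi_t$ matters. Let $Z_1$ have support $\mathbb N_0$, and let the mean of $Z_2$ given $Z_1=z$ be $M(z)=c+c'z$ with $c,c'>0$. If the conditional law of $Z_2$ is Poisson \citep{ferland}, or NB with a fixed shape $\kappa$ \citep{zhu}, then no parameter-driven representation exists.

To see this, suppose that one exists and write $\Lambda_t=\lambda_t\Theta_t$. For a Borel set $B$ put
\[
H(z)=z!\,\Prob(Z_1=z,\Lambda_2\in B)=\E\bigl[e^{-\Lambda_1}\Lambda_1^z\,1_{\{\Lambda_2\in B\}}\bigr].
\]
The Cauchy--Schwarz inequality gives $H(1)^2\le H(0)H(2)$. In the Poisson case $\Lambda_2=M(Z_1)$, and $B=\{M(1)\}$ violates this inequality. In the fixed-shape case $\Lambda_2\mid Z_1=z\sim\Gam(\kappa,\kappa/M(z))$. Taking $B=(x,\infty)$ and letting $x\to\infty$ gives $2/M(1)\ge1/M(0)+1/M(2)$. This contradicts the strict convexity of $1/M$.

\section{Conclusion}\label{sec.concl}

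The NB-INGARCH ratemaking model of \citet{alw} is a hidden Markov model, and its autonomous latent law is determined by the counts. For stationary models of any finite order, a parameter-driven representation exists exactly when the kernel is a renewal sequence and the intercept reaches a finite threshold. All these representations have an exact gamma filter.

Two questions remain open. When the threshold is positive and finite, we have bounded it but not computed it. We also do not know whether it is finite for renewal kernels with $\sum_nn\psi_n^*=\infty$.

\appendix

\section{A trigamma inequality}\label{app.misc}

\begin{lemma}\label{lem.trigamma}
Let $n\ge2$, $v>0$ and $p_1\ge\dots\ge p_n>0$ with $\sum_jp_j<1$. Suppose that $\tau(u)\ge\sum_jp_j^2\,\tau(v+p_ju)$ for all $u>0$. Then
\[
v\ge\frac{(n-1)p_n}8\qquad\text{and}\qquad
v\ge\frac1{80}\min\Bigl\{1,\frac{p_2}{1-p_1-p_2}\Bigr\}.
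\]
\end{lemma}

\begin{proof}
Put $r=v/p_n$. Since $\tau(x)\ge x^{-2}$, the hypothesis gives $\tau(u)\ge n/(u+r)^2$. For $n=2$ take $u=1/2$. As $\tau(1/2)<5$, we get $(r+1/2)^2>2/5$, so $r>1/8$. For $n\ge3$ use
\[
\tau(u)=\sum_{k\ge0}\frac1{(u+k)^2}\le\frac1{u-1/2}
\]
at $u=1/2+n/4$. This gives $r\ge n/4-1/2\ge(n-1)/8$.

For the second bound keep only $p_1$ and $p_2$, and put $r=v/p_2$ and $\sigma=1-p_1-p_2>0$. If $\sigma\ge1/10$, the first bound gives $r\sigma\ge1/80$, as required. Let $\sigma<1/10$. We use the standard inequalities
\[
\frac1x+\frac1{2x^2}\le\tau(x)\le\frac1x+\frac1{2x^2}+\frac1{6x^3},\qquad x>0 .
\]
For $j=1,2$ the left one gives
\[
p_j^2\,\tau(v+p_ju)\ge\frac{p_j}u-\frac v{u^2}+\frac1{2(u+r)^2}.
\]
Multiplying the hypothesis by $u^2$, we obtain
\[
\sigma u+\frac12+\frac1{6u}+2v\ \ge\ \Bigl(1+\frac ru\Bigr)^{-2}\ \ge\ 1-\frac{2r}u .
\]
At $u=1/(8\sigma)$ this reads $2v+16r\sigma\ge3/8-4\sigma/3>18/80$. Hence $\max\{v,r\sigma\}\ge1/80$, which is the claim.
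\end{proof}

\section{Proof of Lemma~\ref{lem.petrillo}}\label{app.petrillo}

By \eqref{eq.moment}, the $t$th marginal of $Q$ has moments $(\omega_t)_k$. It is therefore $\Gam(\omega_t,1)$, and $Q$ is concentrated on $(0,\infty)^T$.

We prove the following statement by induction on $t=0,\dots,T$. The numbers $\nu_1,\dots,\nu_t$ and the first $t$ columns of $\psi$ are nonnegative, and
\begin{equation}\label{eq.ind}
\int x^z\,Q(dx)=\prod_{s\le t}\frac{\Gamma(a_s)}{\Gamma(\kappa_s)}\ \prod_{s>t}(\kappa_s)_{z_s}
\end{equation}
whenever $z_1,\dots,z_t$ are real with $a_1,\dots,a_t>0$, and $z_{t+1},\dots,z_T\in\mathbb N_0$. The case $t=0$ is \eqref{eq.moment}, and the case $t=T$ is the lemma.

Assume the statement for $t-1$, and fix $a_1,\dots,a_{t-1}>0$. Taking $z_t=1$ and $z_s=0$ for $s>t$ shows that $\kappa_t\ge0$. As $a_1,\dots,a_{t-1}$ are arbitrary, \eqref{eq.dual} gives $\nu_t\ge0$ and $\psi_{st}\ge0$. These coefficients do not all vanish, because $\omega_t>0$. Hence $\kappa_t>0$.

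Now also fix $z_{t+1},\dots,z_T\in\mathbb N_0$. Let $\mu$ be the image of $\prod_{s\ne t}x_s^{z_s}\,Q(dx)$ under $x\mapsto x_t$. By the induction hypothesis, the $k$th moment of $\mu$ is $\Gamma(\kappa_t+k)f(k)$ for a polynomial $f$. Write $f(k)=\sum_ic_i\,(\kappa_t+k)_i$. The signed measure
\[
x^{\kappa_t-1}e^{-x}\sum_ic_ix^i\,dx
\]
has the same moments. Both $\mu$ and the total variation of this measure integrate $e^{x/2}$, so the two measures coincide. Therefore $\int x^{z_t}\mu(dx)=\Gamma(\kappa_t+z_t)f(z_t)$ for every real $z_t>-\kappa_t$. This is \eqref{eq.ind} for $t$. \qed

\end{document}
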